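\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}

\title{A Short Proof of the Guided Density Theorem\\ for Classifier-Free Guidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier-free guidance changes the distribution that a diffusion model samples, and the result can rarely be computed. Pfrommer, Yuan, Permenter and Jadbabaie computed it for a Gaussian unconditional distribution and a conditional Gaussian mixture with means on an ellipsoid. Their proof builds a second, rescaled noising process, reweights its marginals, and checks the result against the transport equation. We give a shorter proof of the full theorem by direct integration. Along each sampling trajectory, the divergence of the guided velocity is the time derivative of an explicit function, so the usual change-of-variables formula returns the density at once. The argument also gives uniqueness among weak solutions, and it shows exactly what changes when the means leave the ellipsoid.
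\end{abstract}

\section{Introduction}

Diffusion and flow models generate data by carrying Gaussian noise along a velocity field. For conditional generation, that field is usually replaced by a \emph{guided} one, which extrapolates from the unconditional velocity through the conditional velocity \citep{ho2022}. The guided sampler generally produces neither the conditional distribution nor the tilted distribution that motivated it \citep{bradley2024}. General formulas for its density exist, but they contain an integral along the sampling trajectory \citep{chen2018,jiang2026}.

\citet{pfrommer2026} found a multimodal model whose guided density needs no such integral. Their main result, the Guided Density theorem (their Theorem~3.4), writes that density as a magnified Gaussian mixture times a weight that peaks at the sample generated from zero noise. Their proof, the only earlier one we know of, rests on the closure of a family of mixture flows under scaling. We show that the trajectory integral can instead be evaluated by one application of the chain rule. Appendix~\ref{app:prior} discusses related work and the origin of each ingredient.

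\textbf{Contributions.} The theorem is due to \citet{pfrommer2026}. This paper contributes the following.
\begin{enumerate}
\item We prove the theorem at full strength (Theorem~\ref{thm:main}) from a single identity, \eqref{eq:key}. The proof needs no Gaussian posterior integrals, no second noising process, no transport theorem for stochastic interpolants, and no candidate solution to verify.
\item The same step gives existence, normalization and uniqueness. The original proof checks the first two and leaves uniqueness implicit.
\item Since the calculation does not use closure under scaling, it also applies to arbitrary means, with one explicitly bounded extra factor (Proposition~\ref{prop:radii}).
\end{enumerate}

\section{Diffusion Preliminaries}

We keep the setting of \citet{pfrommer2026}, which uses the interpolants of \citet{albergo2023}.

\textbf{Notation:} Fix an $n\times n$ covariance $\Sigma\succ0$. Throughout, $\langle a,b\rangle:=a^\top\Sigma^{-1}b$ and $\|a\|^2:=\langle a,a\rangle$. The gradient $\nabla$, divergence $\nabla\cdot$ and Jacobian matrix $D$ are the ordinary ones in the space variable. Dots denote time derivatives.

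\begin{definition}[Noising Process and Guidance]
Let $\alpha,\sigma\in C^1([0,1])$ satisfy $\alpha^2+\sigma^2=1$, with $\alpha$ non-increasing from $1$ to $0$ and $\sigma$ non-decreasing from $0$ to $1$. Given data $X_0$ with condition $C$, and noise $X_1\sim\Normal(0,\Sigma)$ independent of $(X_0,C)$, put $X_t:=\alpha(t)X_0+\sigma(t)X_1$. The unconditional, conditional and guided velocities are
\begin{gather*}
v_t(x):=\Exp[\dot\alpha X_0+\dot\sigma X_1\mid X_t=x],\qquad
v_t(x|c):=\Exp[\dot\alpha X_0+\dot\sigma X_1\mid X_t=x,\,C=c],\\
v_{\gamma,t}(x|c):=\gamma v_t(x|c)+(1-\gamma)v_t(x).
\end{gather*}
\end{definition}

\begin{definition}[Transport Equation]
Probability densities $(q_t)_{t\in[0,1]}$ solve the transport equation $\partial_tq_t+\nabla\cdot(b_tq_t)=0$ for a field $b$ if they are weakly continuous in $t$ and
\begin{equation}
\int_0^1\!\!\int(\partial_t\varphi+b_t^\top\nabla\varphi)\,q_t\,\rmd x\,\rmd t=0
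\qquad\text{for all }\varphi\in C_c^1((0,1)\times\R^n).
\label{eq:weak}
\end{equation}
Weak continuity means that $t\mapsto\int fq_t$ is continuous for each $f\in C_c(\R^n)$; it gives meaning to a boundary condition at $t=1$. Densities that agree almost everywhere are identified.
\end{definition}

Our only tool is the textbook method of characteristics, known in generative modeling as the instantaneous change of variables \citep{chen2018}. Its proof is recalled in Appendix~\ref{app:proofs}.

\begin{proposition}[Change of Variables]
\label{prop:cov}
Let $b$ and $Db$ be bounded and continuous on $[0,1]\times\R^n$. Set $y_t(\xi):=z_t$, where $\dot z_s=b_s(z_s)$ and $z_1=\xi$. Each $y_t$ is a diffeomorphism. For every probability density $q_1$, the transport equation has exactly one solution with that boundary value. It is the image of $q_1$ under $y_t$, and is given by
\begin{equation}
q_t(z_t)=q_1(z_1)\exp\left(\int_t^1(\nabla\cdot b_s)(z_s)\,\rmd s\right).
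\label{eq:cov}
\end{equation}
\end{proposition}

\section{Direct Integration of Guidance with Mixture-Based Conditional Distributions}

This section states the model and the results. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{definition}[Common-radius Model, \citealp{pfrommer2026}]
\label{def:model}
For a fixed condition $c$, the unconditional and conditional data densities are
\[
p_0(x)=\Normal(x;\bar\mu,\Sigma),\qquad
p_0(x|c)=\sum_{k=1}^K\pi_k\Normal(x;\mu_k,\Sigma),
\]
where $\pi_k>0$, $\sum_k\pi_k=1$, and the offsets $\nu_k:=\mu_k-\bar\mu$ have a common norm $\|\nu_k\|=R\ge0$.
\end{definition}

We use four functions of $(t,x)$, usually without their arguments:
\begin{equation}
u:=x-\alpha\bar\mu,\qquad
Z:=\sum_k\pi_ke^{\langle\alpha u,\nu_k\rangle},\qquad
w_k:=\frac{\pi_ke^{\langle\alpha u,\nu_k\rangle}}{Z},\qquad
m:=\sum_kw_k\nu_k.
\label{eq:notation}
\end{equation}

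\textbf{Approach Sketch:} A guided trajectory satisfies $\dot u=\gamma\dot\alpha m$, and the divergence to be integrated in \eqref{eq:cov} is $\gamma\alpha\dot\alpha(R^2-\|m\|^2)$. Only the term $\|m\|^2$ depends on the path. Now $m$ plays two roles: it drives the motion of $u$, and it is the derivative of $\log Z$ with respect to $\alpha u$. Using both,
\[
\gamma\alpha\dot\alpha\|m\|^2
=\langle m,\alpha\dot u\rangle
=\Bigl\langle m,\frac{\rmd}{\rmd t}(\alpha u)\Bigr\rangle-\frac{\langle\dot u,u\rangle}{\gamma}
=\frac{\rmd}{\rmd t}\left[\log Z-\frac{\|u\|^2}{2\gamma}\right].
\]
The integral therefore depends only on the endpoints of the trajectory, and evaluating it gives the theorem.

\begin{theorem}[Guided Density, \citealp{pfrommer2026}]
\label{thm:main}
In the model of Definition~\ref{def:model}, for every $\gamma>0$,
\begin{equation}
v_{\gamma,t}(x|c)=\dot\alpha(t)\Bigl[\bar\mu+\gamma\sum_kw_k(t,x)\nu_k\Bigr].
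\label{eq:velocity}
\end{equation}
The flow $y_{\gamma,t}$ of this field from time $1$ to time $t\in[0,1]$ is a diffeomorphism. It carries $\hat p_{\gamma,1}$ to $\hat p_{\gamma,t}$, where
\[
\hat p_{\gamma,t}(x|c):=\sum_k\pi_k\Normal\bigl(x;\alpha(t)[\bar\mu+\gamma\nu_k],\gamma\Sigma\bigr).
\]
The transport equation for $v_{\gamma,t}$ with $p_{\gamma,1}=\Normal(0,\Sigma)$ has the unique solution
\begin{equation}
p_{\gamma,t}(x|c)=W_{\gamma,t}(x)\,\hat p_{\gamma,t}(x|c),\qquad
W_{\gamma,t}(x):=\gamma^{n/2}\exp\left(-\frac{\gamma-1}{2\gamma}\|y_{\gamma,t}^{-1}(x)\|^2\right).
\label{eq:density}
\end{equation}
If $\gamma>1$, then
\begin{equation}
\max_xW_{\gamma,t}(x)=W_{\gamma,t}(y_{\gamma,t}(0))=\gamma^{n/2},\qquad
\lim_{\|x\|\to\infty}W_{\gamma,t}(x)=0.
\label{eq:weight}
\end{equation}
\end{theorem}

\textbf{Interpretation:} The two factors in \eqref{eq:density} come from the two ends of one integral. The end at time $t$ produces the magnified mixture $\hat p_{\gamma,t}$. The end at time $1$, combined with the noise density, produces the weight $W_{\gamma,t}$ responsible for mode collapse. Neither factor has to be known in advance.

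\subsection{The Role of the Common Radius}

The common radius makes the second moment $\sum_kw_k\|\nu_k\|^2$ constant. Without it, this moment is the only term left to integrate.

\begin{proposition}[Unequal Radii]
\label{prop:radii}
Allow arbitrary means in Definition~\ref{def:model}, and let $\gamma>0$. Put
\[
L:=\sum_k\pi_ke^{\langle\alpha u,\nu_k\rangle-\alpha^2\|\nu_k\|^2/2},
\]
let $w_k$ now be the $k$th summand divided by $L$, and set $\rho:=\sum_kw_k\|\nu_k\|^2$. Then \eqref{eq:velocity} holds. With $W_{\gamma,t}$ defined from the resulting flow as in \eqref{eq:density}, the guided density started from $\Normal(0,\Sigma)$ is
\[
p_{\gamma,t}(x|c)=W_{\gamma,t}(x)\,\Normal(u;0,\gamma\Sigma)\,L(t,x)\,e^{-(\gamma-1)I},
\qquad I:=\int_t^1\alpha(s)|\dot\alpha(s)|\,\rho(s,z_s)\,\rmd s,
\]
where $z$ is the guided trajectory with $z_t=x$. Moreover,
$\frac12\alpha(t)^2\min_k\|\nu_k\|^2\le I\le\frac12\alpha(t)^2\max_k\|\nu_k\|^2$.
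\end{proposition}

\textbf{Interpretation:} The product $\Normal(u;0,\gamma\Sigma)L$ is a positive combination of the same magnified Gaussians as before. The remaining path dependence is controlled by the spread of the squared radii, uniformly in $x$ and in the dimension.

\section{Discussion and Conclusion}

The original proof has four stages. It computes the velocity of a mixture with general covariances by integrating products of Gaussian densities, and then specializes. It applies the result to a rescaled noising process, whose marginals solve the transport equation by a theorem on stochastic interpolants. It multiplies those marginals by a weight and verifies the equation for the product. Finally, it argues that the product is normalized.

Here the first stage reduces to the vanishing of one covariance. The other three are replaced by inserting the identity \eqref{eq:key} into the change-of-variables formula, which settles uniqueness as well.

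\appendix

\section{Extended Prior Work}
\label{app:prior}

\paragraph{Guidance for Gaussian mixtures.}
\citet{wu2024} study classification confidence and entropy when the condition selects one component of a mixture. \citet{jin2026} pair a Gaussian unconditional distribution with a conditional mixture and describe the stages of sampling. The common-radius model, the density $\hat p_{\gamma,t}$, and the reading of $W_{\gamma,t}$ as a ratio of two noise densities all belong to \citet{pfrommer2026}.

\paragraph{Densities along guided trajectories.}
The work closest in method is that of \citet{jiang2026}. They use characteristics to express a general guided density through a path integral of the squared difference of two scores. In the present model with identity covariance, that difference is $\alpha m$, so our identity evaluates their integral. The link between divergence and posterior variance is also well known; \citet{peng2026} and \citet{zilberstein2026} use it to study guidance. Our addition is the observation that the divergence can be integrated directly in this model.

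\paragraph{The mixture velocity.}
Interpolant velocities for Gaussian mixtures appear in \citet[Appendix~C]{albergo2023}. We shorten the calculation using the independence of a rotating Gaussian vector and its derivative. This device comes from the Maurey--Pisier proof of Gaussian concentration \citep{pisier1986}.

\section{Limitations and Extended Discussion}

As in the original theorem, the covariance is shared, the schedule preserves variance, and the formula contains the inverse flow map.

We use one classical fact that the original proof does not: Liouville's formula for the Jacobian determinant, which underlies Proposition~\ref{prop:cov}. Also, \eqref{eq:key} is equivalent to the statement that the guided flow transports $\hat p_{\gamma,t}$. That statement is part of the theorem, so every proof must reach it. The saving lies in reaching it by one differentiation, in a form that yields the density with no further verification.

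\section{Deferred Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Guided Density)]
Expanding $\|u-\gamma\alpha\nu_k\|^2$ and using $\|\nu_k\|=R$ gives, for every $\gamma>0$,
\begin{equation}
\pi_k\Normal\bigl(x;\alpha[\bar\mu+\gamma\nu_k],\gamma\Sigma\bigr)
=w_k\,Z\,\Normal(u;0,\gamma\Sigma)\,e^{-\gamma\alpha^2R^2/2}.
\label{eq:square}
\end{equation}

\textbf{The velocity.} Given $C=c$, write $X_0=\mu_\kappa+G$, where the label $\kappa\sim\pi$ and the vectors $G,X_1\sim\Normal(0,\Sigma)$ are independent. The jointly Gaussian vectors $\alpha G+\sigma X_1\sim\Normal(0,\Sigma)$ and $\dot\alpha G+\dot\sigma X_1$ have cross-covariance $(\alpha\dot\alpha+\sigma\dot\sigma)\Sigma=0$. The second is therefore independent of $X_t$, and it has mean zero, so $v_t(x|c)=\dot\alpha\,\Exp[\mu_\kappa\mid X_t=x]$. By Bayes' rule and \eqref{eq:square} at $\gamma=1$, the label has posterior probabilities $w_k$. Hence $v_t(x|c)=\dot\alpha(\bar\mu+m)$. The case of a single component gives $v_t(x)=\dot\alpha\bar\mu$, and \eqref{eq:velocity} follows.

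\textbf{The density.} From \eqref{eq:notation}, $\nabla w_k=\alpha w_k\Sigma^{-1}(\nu_k-m)$. Thus $v_{\gamma,t}$ and $Dv_{\gamma,t}$ are bounded and continuous, Proposition~\ref{prop:cov} applies, and
\[
\nabla\cdot v_{\gamma,t}
=\gamma\alpha\dot\alpha\sum_kw_k\langle\nu_k,\nu_k-m\rangle
=\gamma\alpha\dot\alpha\bigl(R^2-\|m\|^2\bigr).
\]
Along a trajectory $z_t$ we have $\dot u=\gamma\dot\alpha m$, so the chain rule gives
\begin{equation}
\frac{\rmd}{\rmd t}\left[\log Z-\frac{\|u\|^2}{2\gamma}-\frac{\gamma\alpha^2R^2}{2}\right]
=\langle m,\dot\alpha u+\gamma\alpha\dot\alpha m\rangle-\dot\alpha\langle u,m\rangle-\gamma\alpha\dot\alpha R^2
=-\nabla\cdot v_{\gamma,t}.
\label{eq:key}
\end{equation}
Summing \eqref{eq:square} over $k$ shows that the bracket is $\log\hat p_{\gamma,t}(z_t|c)$ plus a constant. Since $\hat p_{\gamma,1}=\Normal(0,\gamma\Sigma)$, formula \eqref{eq:cov} for the unique solution with boundary value $q_1$ becomes
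\[
q_t(z_t)=\frac{q_1(z_1)}{\Normal(z_1;0,\gamma\Sigma)}\;\hat p_{\gamma,t}(z_t|c),
\qquad z_1=y_{\gamma,t}^{-1}(z_t).
\]
For $q_1=\Normal(0,\gamma\Sigma)$ the fraction is $1$, so $y_{\gamma,t}$ carries $\hat p_{\gamma,1}$ to $\hat p_{\gamma,t}$. For $q_1=\Normal(0,\Sigma)$ it is $W_{\gamma,t}(z_t)$, which proves \eqref{eq:density}.

\textbf{The weight.} For $\gamma>1$ the exponent in $W_{\gamma,t}$ is nonpositive and vanishes exactly at $x=y_{\gamma,t}(0)$. The velocity is bounded, so $y_{\gamma,t}^{-1}(x)-x$ is bounded, and the exponent tends to $-\infty$ as $\|x\|\to\infty$. This proves \eqref{eq:weight}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov} (Change of Variables)]
We use the standard results on existence and differentiable dependence for ODEs \citep[Chapters~II and~V]{hartman2002}. When $b$ and $Db$ are bounded and continuous, they state that $\Psi(t,\xi):=(t,y_t(\xi))$ is a $C^1$ diffeomorphism of $[0,1]\times\R^n$ and that Liouville's formula holds:
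\[
J_t(\xi):=\det Dy_t(\xi)=\exp\left(-\int_t^1(\nabla\cdot b_s)(y_s(\xi))\,\rmd s\right).
\]
Given probability densities $q_t$, let $r_t:=(q_t\circ y_t)J_t$ be their images under $y_t^{-1}$. Since $\Psi$ is a homeomorphism, $r$ is weakly continuous exactly when $q$ is. The map $\varphi\mapsto\psi:=\varphi\circ\Psi$ is a bijection of the test functions, and $\partial_t\psi=(\partial_t\varphi+b^\top\nabla\varphi)\circ\Psi$. Substituting $x=y_t(\xi)$ therefore turns \eqref{eq:weak} into
\[
\int_0^1\!\!\int(\partial_t\psi)\,r_t\,\rmd\xi\,\rmd t=0
\qquad\text{for all }\psi\in C_c^1((0,1)\times\R^n).
\]
This holds if $r_t$ does not depend on $t$. Conversely, taking $\psi=a(t)f(\xi)$ shows that the continuous function $t\mapsto\int fr_t$ is constant for every $f\in C_c^1(\R^n)$. So $q$ is a solution if and only if $r_t=r_1=q_1$ for all $t$. This says that $q_t$ is the image of $q_1$ under $y_t$, and it is \eqref{eq:cov}.
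\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radii} (Unequal Radii)]
The new weights are the posterior probabilities of the label, so \eqref{eq:velocity} follows as before. With $m=\sum_kw_k\nu_k$, the formula for $\nabla w_k$ is unchanged. Hence Proposition~\ref{prop:cov} applies and $\nabla\cdot v_{\gamma,t}=\gamma\alpha\dot\alpha(\rho-\|m\|^2)$. Along a trajectory,
\[
\frac{\rmd}{\rmd t}\left[\log L-\frac{\|u\|^2}{2\gamma}\right]
=\gamma\alpha\dot\alpha\|m\|^2-\alpha\dot\alpha\rho
=-\nabla\cdot v_{\gamma,t}+(\gamma-1)\alpha\dot\alpha\rho.
\]
Inserting this into \eqref{eq:cov}, with $L(1,\cdot)=1$ and $\dot\alpha\le0$, gives the density. The bounds on $I$ hold because $\rho$ is an average of the $\|\nu_k\|^2$ and $\int_t^1\alpha|\dot\alpha|\,\rmd s=\alpha(t)^2/2$.
\end{proof}

\end{document}
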